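# Condition Numbers of Monotone Complementarity Problems and the Depth of Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merit functions can bound the error in a strongly monotone complementarity problem without reference to the Lipschitz constant $L$. We ask whether Newton-type methods can likewise weaken the dependence of the iteration count on the condition number $K=L/\mu$, where $\mu$ is the modulus of monotonicity. We convert any Boolean circuit of size $S$ and depth $D$, in polylogarithmic space, into a strongly monotone linear complementarity problem of dimension $\exp(O(\log^3S))$ with $K=O(D\log^4S)$, and into a symmetric one with $K=O(D^2\log^8S)$. Every approximate solution with relative error $1/10$ reveals the value of the circuit. Now consider deterministic parallel algorithms with quasi-polynomial work, and disregard factors polylogarithmic in the input length. We deduce that the classical bounds $K$ and $\sqrt K$ can be improved by a power of $K$ if and only if the evaluation of all circuits can be accelerated by a power of their depth. This would make every polynomial-time problem solvable in space $\ell^\gamma$ on inputs of length $\ell$, for every $\gamma>0$. Unless that happens, solving linear systems does not improve the exponents attained by derivative-free methods. Bounds that grow polynomially with the dimension are not affected.

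**Key words:** Linear complementarity problem, merit function, error bound, condition number, Newton-type method, parallel complexity.

# 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0 .$$

It is a linear complementarity problem (LCP) when $F(x)=Mx+q$ [1]. A continuous and strongly monotone $F$ has exactly one solution, which we denote by $x^*$. Following an idea of Luo and Tseng [2], Kanzow, Yamashita and Fukushima [3] introduced a class of merit functions whose basic member is

$$g(x)=\sum_{i=1}^n\big([x_iF_i(x)]_++[-F_i(x)]_++[-x_i]_+\big).$$

Summing inequality (7) of [3] over the components gives the following estimate.

**Proposition 1.1** *[3] If $F$ is continuous and strongly monotone with modulus $\mu$, then*

$$\mu\|x-x^*\|^2\le\max\{1,\|x^*\|_\infty,\|F(x^*)\|_\infty\}\;g(x)\quad\textit{for all }x\in\mathbb R^n .$$

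No Lipschitz constant appears here. Thus a large Lipschitz constant need not prevent us from recognizing an approximate solution. Our subject is its effect on the number of iterations needed to find one. Since we prove hardness results, it suffices to treat affine mappings.

**Definition 1.1** *An instance consists of rational data $M,q,\mu,L$ with $\mu>0$, $\|M\|\le L$ and $\langle v,Mv\rangle\ge\mu\|v\|^2$ for all $v$. Its condition number is $K=L/\mu$. It is symmetric if $M=M^T$. A point $x$ is an $\varepsilon$-solution if $\|x-x^*\|\le\varepsilon\|x^*\|$.*

Symmetric instances are the strongly convex quadratic programs over the nonnegative orthant.

For large problems, a descent method that uses only values of $F$ was proposed in [3, Section 6]. The best methods using only values of $F$ find an $\varepsilon$-solution in about $K\log(1/\varepsilon)$ iterations [4], and in about $\sqrt K\log(1/\varepsilon)$ iterations in the symmetric case [5]. These counts do not involve $n$, and there are matching lower bounds in oracle models [5, 6, 7]; see [8] for parallel oracles. Such lower bounds say nothing about a method that knows $M$ and solves linear systems. Indeed, the classical hard quadratic problems are solved by one Newton step.

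Newton-type methods have global bounds of two kinds. Those obtained from merit functions, as in [9], are logarithmic in $1/\varepsilon$ with constants depending on the conditioning. Those obtained by following a path are logarithmic in the conditioning but contain a power of $n$ [10]; see [11, 12, 13] for recent work on path-following methods. One may hope for a method with both advantages, or at least for one that needs $K^{1-\delta}$ iterations up to logarithms of the problem size.

We show that the latter would already accelerate all computation. Linear systems can be solved by circuits of polylogarithmic depth [14, 15]. Hence the iteration count of a Newton-type method bounds, up to such a factor, the depth needed to solve the problem. Our main results determine this depth.

**(a)** Evaluating a circuit of depth $D$ reduces to finding a $1/10$-solution of an instance with $K\approx D$, or of a symmetric instance with $K\approx D^2$ (Theorem 4.1 and Corollary 4.1). Here $\approx$ hides powers of the logarithm of the circuit size, and the dimension is quasi-polynomial in that size.

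**(b)** For deterministic parallel algorithms with quasi-polynomial work, and up to factors polylogarithmic in the input length, the infimum of the attainable exponents of $K$ is either $1$ or $0$. In the symmetric case it is correspondingly $1/2$ or $0$. The value $0$ implies $\mathsf P\subseteq\mathsf{DSPACE}(\ell^\gamma)$ for every $\gamma>0$ (Theorem 5.1).

The last inclusion is generally believed to be false; for comparison, Williams [16] simulates time $T$ in space $O(\sqrt{T\log T})$. Some hypothesis is unavoidable at present, because an unconditional lower bound of this kind would separate $\mathsf P$ from $\mathsf{NC}$.

Linear programming is $\mathsf P$-hard [17], even approximately [18]. In the gate-by-gate reductions, however, an error can double at every level of the circuit, so they give no polynomial bound on the conditioning. Algebraic encodings that avoid such growth come from interactive proofs [19, 20], and proof systems have been applied to linear programming in [21]. A lower bound by some small power of $K$ can presumably be extracted from these techniques. The obstacle to the exact exponent is that they use a field with more than $D$ elements, and the natural constraint matrix for one round has norm polynomial in the field size.

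The result closest in form to ours concerns quantum algorithms for linear equations. Harrow, Hassidim and Lloyd [22] encode a quantum computation in a linear system and conclude that its condition number cannot enter the running time with an exponent below one unless $\mathsf{BQP}=\mathsf{PSPACE}$. We borrow their geometrically damped history of a computation and their iteration of an assumed speedup. The chain linking successive steps is also that of the worst-case quadratic function in [5].

The new ingredient is a way to run an arbitrary classical circuit through linear constraints of norm at most $\sqrt2$ on nonnegative variables, with almost no loss of signal per step. It uses polynomials in matrix variables, as in [23], and rank-one perturbations over the field with two elements, as in work on 2-to-2 games [24, 25]. No theorem from these papers is needed.

Section 2 defines a small programming language and expresses its instructions by linear constraints. Section 3 evaluates circuits in this language. Section 4 turns a program into an LCP, and Section 5 draws the algorithmic conclusions. Section 6 discusses their scope.

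Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $[\cdot]_+$ is the componentwise positive part, and logarithms are binary. The field with two elements is $\mathbb F$, and $e_i$ is the $i$th unit vector over $\mathbb F$. We write $\operatorname{polylog}\ell$ for $O((\log\ell)^c)$ with a constant $c$. Circuits consist of NAND gates with two inputs and of constants. A circuit to be evaluated has its inputs fixed to constants and has one output gate.

# 2. Programs and their linear constraints

In this section we describe computations whose steps can be expressed by matrices of small norm. We fix an even integer $m\ge2$ and put $\eta=2^{-m/2}$.

**Definition 2.1** *A state consists of finitely many key bits, finitely many label bits, and a function $f$ assigning a value of the label bits to each value of the key bits. The initial state has no bits of either kind.*

We regard the label bits as functions of the key bits. "Independent" will always refer to functional dependence.

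**Definition 2.2** *The following instructions transform one state into another.*

**(I.1)** *Draw: add a key bit. The label does not depend on it.*

**(I.2)** *Write: add a label bit, equal to a specified Boolean function of the present key and label bits.*

**(I.3)** *Erase: remove a specified label bit.*

**(I.4)** *Open: for some $r\ge m$, specify $r$ key bits forming a vector $h\in\mathbb F^r$, and $r(r+1)$ label bits forming a matrix $Y\in\mathbb F^{r\times(r+1)}$. The instruction is legal if*

$$Y=Y_0+hv^T, \tag{1}$$

*where $Y_0$, $v\in\mathbb F^{r+1}$ and all other label bits are independent of $h$. It removes the key bits $h$ and replaces $Y$ by the pair $(Y_0,v)$.*

*A program is a sequence of instructions, starting from the initial state, in which every opening is legal.*

The functions $Y_0$ and $v$ in (1) are unique, so an opening is well defined. It extracts information from the way in which $Y$ varies with $h$. It will be essential that $Y$ has one more column than it has rows.

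We represent states by vectors. To keep all numbers rational, we accompany each key bit by an idle bit, which is drawn and removed with it and on which nothing depends. A state with $k$ key bits then has $4^k$ keys $\omega$. Its vector $u$ is indexed by the pairs $(\omega,\sigma)$ of a key and a possible label, and is given by

$$u(\omega,\sigma)=\begin{cases}2^{-k}&\text{if }\sigma=f(\omega),\\0&\text{otherwise.}\end{cases}$$

Thus $u\ge0$ and $\|u\|=1$. Let $s$ be the vector of the same dimension with all entries $2^{-k}$.

**Lemma 2.1** *Let $\mathcal A$ be the set of matrices of rank $r$ in $\mathbb F^{r\times(r+1)}$. For $Z\in\mathbb F^{r\times(r+1)}$ put*

$$p(Z)=\mathbb E_\Gamma\big[\mathbf 1_{\mathcal A}(\Gamma)(-1)^{\operatorname{tr}(\Gamma^TZ)}\big],$$

*where $\mathbb E_\Gamma$ is the average over $\mathbb F^{r\times(r+1)}$. Then $1/2\le p(0)\le1$, and $|p(Z)|\le2^{-r/2}$ for $Z\ne0$.*

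**Proof.** Row $i$ of a uniformly random $\Gamma$ lies in the span of the preceding rows with probability at most $2^{i-r-2}$. These probabilities sum to less than $1/2$, which proves the first claim.

The set $\mathcal A$ is invariant under right multiplication by invertible matrices, and hence so is $p$. The orbit of a matrix $Z\neq0$ has at least $2^{r+1}-1\ge2^r$ elements, since a nonzero row can be mapped to any nonzero row. Parseval's identity gives $\sum_Zp(Z)^2=p(0)\le1$, and the second claim follows. □

The next lemma contains everything that Section 4 needs to know about instructions.

**Lemma 2.2** *For each instruction there are rational matrices $A,B$ with $\|A\|,\|B\|\le\sqrt2$ and a rational number $\rho\in[1/2,1]$, none of which depends on $f$, with the following property. Suppose the instruction legally leads from a state with vectors $u,s$ to a state with vectors $u',s'$. Then $Au'=Bu$, and this vector $c$ satisfies*

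$$A^Tc=\rho u'\ \textit{ on the support of }u',\qquad A^Tc\le\eta s'\ \textit{ elsewhere}, \tag{2}$$

$$B^Tc=\rho u\ \textit{ on the support of }u,\qquad B^Tc\ge-\eta s\ \textit{ elsewhere}. \tag{3}$$

*In particular, $\|c\|^2=\langle u,B^Tc\rangle=\rho$.*

**Proof.** We denote basis vectors by their indices. For (I.1)–(I.3), take $A=I$ and $\rho=1$, and define $B$ as follows.

- For (I.1), $B$ maps $(\omega,\sigma)$ to one half of the sum of its four extensions.
- For (I.2) with Boolean function $\beta$, it maps $(\omega,\sigma)$ to $(\omega,\sigma,\beta(\omega,\sigma))$.
- For (I.3), it deletes the specified bit from the index.

In each case $Bu=u'$, so (2) holds. In the first two cases $B$ is an isometry and $B^Tc=u$. In the third, $\|B\|=\sqrt2$, and $B^Tc$ is nonnegative and agrees with $u$ on the support of $u$.

For (I.4), let $\omega_0$ and $\sigma_0$ be the parts of the key and label not involved in the opening, and let $\bar h$ be the idle bits accompanying $h$. Define $E$, from the space of the new state to that of the old one, by

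$$E:(\omega_0,\sigma_0,Y_0,v)\mapsto2^{-r}\sum_{h,\bar h}(\omega_0,h,\bar h,\sigma_0,Y_0+hv^T).$$

Legality gives $Eu'=u$. The norm of $E$ is large, so we compose it with a projection. The vectors $\chi_\Gamma(Y)=2^{-r(r+1)/2}(-1)^{\operatorname{tr}(\Gamma^TY)}$ are orthonormal. Let $Q$ act as $\sum_{\Gamma\in\mathcal A}\chi_\Gamma\chi_\Gamma^T$ on the index $Y$ and as the identity on the other indices. Its $(Y,Y')$ entry is $p(Y+Y')$. Put

$$A=QE,\qquad B=Q,\qquad\rho=p(0).$$

Then $Au'=Bu$, $\|B\|=1$ and $B^Tc=Qu$. Since $u$ has one nonzero entry for each key, (3) follows from Lemma 2.1.

The matrix $A^TA=E^TQE$ is block diagonal with respect to $(\omega_0,\sigma_0)$. Within a block, its entry in position $((Y_0,v),(Y_0',v'))$ is

$$2^{-r}\sum_hp\big(Y_0+Y_0'+h(v+v')^T\big)
=\mathbb E_\Gamma\Big[\mathbf 1_{\mathcal A}(\Gamma)\,\mathbf 1_{\{\Gamma v=\Gamma v'\}}(-1)^{\operatorname{tr}(\Gamma^T(Y_0+Y_0'))}\Big]. \tag{4}$$

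Here we used that the average of $(-1)^{h^T\Gamma(v+v')}$ over $h$ is $1$ if $\Gamma v=\Gamma v'$ and $0$ otherwise.

For $v=v'$, the entry (4) equals $p(Y_0+Y_0')$. For $v\ne v'$, its absolute value is at most the probability that $\Gamma(v+v')=0$, which is $2^{-r}$. Hence the diagonal entries are $\rho$, and all others have absolute value at most $\eta$. Since $A^Tc=A^TAu'$ and $u'$ has one nonzero entry for each key, (2) follows.

Finally, (4) shows that a block equals $\sum_{\Gamma\in\mathcal A}\chi_\Gamma\chi_\Gamma^T\otimes J_\Gamma$, where $J_\Gamma(v,v')=\mathbf 1_{\{\Gamma v=\Gamma v'\}}$. Every $\Gamma\in\mathcal A$ has a kernel with two elements. So $J_\Gamma$ is a direct sum of $2\times2$ matrices of ones, and $\|A^TA\|=2$. □

# 3. Evaluation of circuits

We now construct a program that evaluates a circuit. Its length is nearly proportional to the depth, although each of its states has very few bits.

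We use two composite operations. First, by writing and erasing, any part of the label can be replaced by a specified function of the key and label. This costs one instruction per bit written or erased.

Second, a matrix of key bits can be opened. Let $Y$ be an $r\times r'$ matrix of label bits with $r\ge m$ and $r'\le r+1$. Let $H$ be an $r\times j$ matrix of distinct key bits with $j\le r$. Suppose that

$$Y=Y_0+HV, \tag{5}$$

where $Y_0$, $V$ and the other label bits are independent of $H$. Pad $Y$ with zero columns to size $r\times(r+1)$, and write $HV=\sum_ih_iv_i^T$, where the $h_i$ are the columns of $H$. Open $h_1,\dots,h_j$ in turn. Each opening is legal, since the rows of $V$ already extracted are independent of $H$. After erasing the padding, we have removed $H$ and replaced $Y$ by $(Y_0,V)$, using $O(r^2)$ instructions. The same operation can be applied to the transpose of a matrix of label bits.

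**Definition 3.1** *Let $H=(H_1,\dots,H_d)$ be a list of $r\times r$ matrices of distinct key bits. For $b\in\{0,1\}^j$ with $j\le d$, put $H^b=H_j^{b_j}\cdots H_1^{b_1}$, where zeroth powers and the empty product are the identity. The code of width $r$ of an array $w:\{0,1\}^d\to\mathbb F$ is*

$$[w]_H=\sum_{b\in\{0,1\}^d}w(b)\,H^be_1\in\mathbb F^r .$$

The first lemma either widens a code or splits it into two narrower ones. Let $w^R$ be the array obtained from $w$ by reversing the order of the $d$ address bits.

**Lemma 3.1** *Suppose the label is a code $[w]_T$ of width $r\ge m$, with $d\geq1$. Using $O(dr^2)$ instructions, one can remove the keys $T$ and replace the label by either of the following, with newly drawn keys:*

**(i)** *one code of $w^R$ of width $r+1$;*

**(ii)** *if $r$ is odd, two codes of $w^R$ of width $(r+1)/2$ with disjoint sets of key bits.*

**Proof.** In case (i), let $H_1,\dots,H_d$ be new $(r+1)\times(r+1)$ key matrices, and let $z=e_1$. In case (ii), let each $H_j$ be block diagonal with two new key matrices of order $(r+1)/2$, and let $z$ consist of two copies of $e_1$. For $0\le j\le d$, define the $(r+1)\times r$ matrix

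$$Y_j=\sum_{b\in\{0,1\}^d}w(b)\,\big(H^{(b_d,\dots,b_{d-j+1})}z\big)\big(T^{(b_1,\dots,b_{d-j})}e_1\big)^T .$$

We first replace the label by $Y_0=z[w]_T^T$.

Suppose the label is $Y_j$ with $j<d$. Splitting the sum according to the bit $b_{d-j}$ gives matrices $V_0,V_1$, independent of $T_{d-j}$, such that

$$Y_j=V_0+V_1T_{d-j}^T,\qquad Y_{j+1}=V_0+H_{j+1}V_1 .$$

The transpose of $Y_j$ has $r$ rows and $r+1$ columns and is of the form (5). We may therefore open $T_{d-j}$, draw $H_{j+1}$, and replace the label by $Y_{j+1}$. This takes $O(r^2)$ instructions. The first column of $Y_d$ is the required code, or the required pair of codes. □

The second lemma multiplies a coded matrix by a coded vector.

**Lemma 3.2** *Let $w:\{0,1\}^d\to\mathbb F$ and $Z:\{0,1\}^{d'}\times\{0,1\}^d\to\mathbb F$, where $d\ge1$ and $d'\ge0$, and put $(Zw)(a)=\sum_bZ(a,b)w(b)$. Suppose the label contains codes $[w]_H$ and $[Z]_T$ of width $m$ with disjoint sets of key bits, and that its other bits are independent of $H$ and $T$. Using $O(dm^3)$ instructions, one can replace the two codes by $[Zw]_{(T_1,\dots,T_{d'})}$ and remove the other key bits of $H$ and $T$.*

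**Proof.** For $0\le j\le d$, define the $m\times m$ matrix

$$Y_j=\sum_{a\in\{0,1\}^{d'}}\ \sum_{b,b'\in\{0,1\}^j}\ \sum_{b''\in\{0,1\}^{d-j}}w(b,b'')\,Z(a,b',b'')\,\big(H^be_1\big)\big(T^{(a,b')}e_1\big)^T .$$

We replace the two codes by $Y_d=[w]_H[Z]_T^T$. The first row of $Y_0$ is the desired code. So it suffices to pass from $Y_j$ to $Y_{j-1}$ in $O(m^3)$ instructions while removing $U=H_j$ and $W=T_{d'+j}$.

Splitting the sum according to the last bits of $b$ and $b'$ gives

$$Y_j=V_{00}+UV_{10}+(V_{01}+UV_{11})W^T,\qquad Y_{j-1}=V_{00}+V_{11},$$

where the four matrices $V_{00},V_{01},V_{10},V_{11}$ are independent of $U$ and $W$. Opening all of $W$ would leave $2m$ columns depending on $U$, which is too many for (5). We therefore treat the columns $h_1,\dots,h_m$ of $W$ one at a time. For $0\le i\le m$, put

$$P_i=\sum_{k\le i}e_ke_k^T,\qquad R_i=\sum_{k>i}e_kh_k^T,$$

$$X_i=(V_{00}+V_{11}P_i+V_{01}R_i)+U(V_{10}+V_{11}R_i).$$

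Then $X_0=Y_j$.

Suppose the label holds $X_{i-1}$. We have $X_{i-1}=X'+vh_i^T$, where

$$X'=(V_{00}+V_{11}P_{i-1}+V_{01}R_i)+U(V_{10}+V_{11}R_i),\qquad v=V_{01}e_i+UV_{11}e_i .$$

Both $X'$ and $v$ are independent of $h_i$. We open $h_i$ in the transpose and obtain $X'$ and $v$. The matrix $(X',v)$ has $m$ rows and $m+1$ columns, and is of the form (5) with respect to $U$. Opening $U$ yields

$$V_{00}+V_{11}P_{i-1}+V_{01}R_i,\qquad V_{10}+V_{11}R_i,\qquad V_{01}e_i,\qquad V_{11}e_i .$$

Add $V_{11}e_ie_i^T$ to the first of these four quantities. If $i<m$, draw a new matrix $U$ and replace the four quantities by $X_i$. If $i=m$, then $P_m=I$ and $R_m=0$, so the first quantity is now $V_{00}+V_{11}=Y_{j-1}$, and we erase the others. Each value of $i$ costs $O(m^2)$ instructions. □

**Theorem 3.1** *Let a circuit have at most $2^d$ gates and depth at most $D$, where $d\ge1$ and $1\le D\le2^d$. There is a program of length $O(Ddm^3)$ whose final state has no key bit and one label bit, equal to the value of the circuit. Every state has $O(dm^2)$ bits. The instructions, and the values of the Boolean functions occurring in them, can be computed from the circuit in space polynomial in $d+m$.*

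**Proof.** Increasing $d$ by one if necessary, we may assume that some gate $o$ is the constant $1$. Name the gates by strings in $\{0,1\}^d$. For an array $w$, define $w^+$ by

$$w^+(a)=\begin{cases}w(o)w(o)+w(b)w(b')&\text{if $a$ is the NAND of $b$ and $b'$},\\ w(o)w(o)&\text{if $a$ is the constant }1,\\0&\text{otherwise.}\end{cases}$$

Thus $w^+(a)=\sum_{b,b'}C(a,b,b')w(b)w(b')$ for an array $C$ read off from the wiring. Let $w^0$ be the indicator of the gates that are the constant $1$. By induction on the depth of a gate, $D$ applications of $w\mapsto w^+$ to $w^0$ give every gate its correct value.

The program starts by drawing keys and writing a code of $w^0$ of width $m$. It then repeats the following round $D$ times. A round begins with a code of some array $w$ of width $m$.

*(S.1)* Apply Lemma 3.1(i) $m-1$ times, reaching width $2m-1$, and then apply Lemma 3.1(ii). Since $m$ is even, the reversals cancel. We obtain two codes of $w$ of width $m$ with disjoint keys.

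*(S.2)* Draw a list $T$ of $3d$ key matrices of order $m$, and write $[C]_T$.

*(S.3)* Apply Lemma 3.2 to $[C]_T$ and the first code of $w$, and then to the result and the second code of $w$. The hypotheses hold because the three sets of keys are disjoint. We obtain a code of $w^+$ of width $m$, and only its keys remain.

After the last round, draw keys and write a code of the indicator of the output gate. Lemma 3.2 with $d'=0$ then removes all keys and leaves $e_1$ multiplied by the value of the circuit. Erase all bits but the first.

A round has $O(dm^3)$ instructions. At any time there are $O(dm^2)$ key bits and $O(m^2)$ label bits. The instructions are generated by a fixed number of nested loops. The Boolean functions are entries of sums and products of matrices of order $O(m)$, or bits of the code of one of three explicitly known arrays. The latter are evaluated by running through the $2^{O(d)}$ terms in Definition 3.1. All of this takes space polynomial in $d+m$. □

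# 4. Complementarity reformulations

We next turn a program into an LCP whose solution consists of positive multiples of the vectors of all its states. The data of this LCP depend only on the instructions, so they can be written down without running the program.

**Theorem 4.1** *Let a circuit have at most $S\ge2$ gates and depth at most $D$, where $1\le D\le S$, and let $\kappa\ge2$ be an integer. There are an integer $N_0=O(D\log S\log^3\kappa)$ and two instances, namely*

**(i)** *a symmetric instance with $K=36\kappa^2$, and*

**(ii)** *an instance with $K=10\kappa$ in which $M-\mu I$ is skew-symmetric,*

*each having the following properties.*

**(P.1)** *Its dimension satisfies $\log n=O(\log S\log^2\kappa)$.*

**(P.2)** *Its data, together with a vector $a\in\{-1,0,1\}^n$, can be computed from the circuit, $D$ and $\kappa$ in space $\operatorname{polylog}(S\kappa)$.*

**(P.3)** *If $x$ is an $\varepsilon$-solution with $\varepsilon\le\frac19(1-1/\kappa)^{N_0+1}$, then $\langle a,x\rangle$ is positive when the circuit has value $1$ and negative when it has value $0$.*

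**Proof.** *Construction.* Put $d=\lceil\log S\rceil$ and $m=2\lceil\log(8\kappa)\rceil$, so that $\eta\le1/(8\kappa)$. Take the program of Theorem 3.1, and let $N_0$ be its length. Repeat its final state $2\kappa$ more times, and put $N=N_0+2\kappa$. Let $u_t,s_t$ be the vectors of state $t$ for $0\le t\le N$. In particular, $u_0$ is the number $1$.

For $1\le t\le N_0$, let $A_t,B_t,\rho_t$ be given by Lemma 2.2. For $N_0<t\le N$, put $A_t=B_t=I$ and $\rho_t=1$. In both cases put $c_t=A_tu_t=B_tu_{t-1}$, so that (2) and (3) hold. We also put $B_{N+1}=I$, $c_{N+1}=u_N$ and $\rho_{N+1}=1$.

Define

$$\theta=1-\frac1\kappa,\qquad\nu=\frac1{2\kappa},\qquad\alpha_t=\sum_{j=t+1}^{N+1}\frac{\theta^j}{\rho_j},\qquad\pi_t=\theta^t-\theta^{t+1}-\nu^2\alpha_t .$$

Since $\rho_j\ge1/2$, we have for $0\le t\le N$

$$0<\alpha_t\le2\kappa\theta^{t+1},\qquad\pi_t\ge\frac{\theta^t}{\kappa}-\frac{\theta^{t+1}}{2\kappa}\ge\frac{\theta^t}{2\kappa}\ge4\eta\theta^t . \tag{6}$$

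The variable is $x=(x_1,\dots,x_N)$, where the block $x_t$ has the dimension of $u_t$. Put

$$Gx=(A_1x_1,\ A_2x_2-B_2x_1,\ \dots,\ A_Nx_N-B_Nx_{N-1},\ -x_N),$$

$$b=(\alpha_0B_1u_0,0,\dots,0),\qquad \pi=(\pi_1s_1,\dots,\pi_Ns_N).$$

Then $\|G\|\le2\sqrt2$. Instance (i) is

$$M=G^TG+\nu^2I,\qquad q=\pi-G^Tb,\qquad\mu=\nu^2,\qquad L=9 .$$

Instance (ii) is

$$\hat M=\begin{pmatrix}\nu I&G^T&-G^T\\-G&\nu I&0\\G&0&\nu I\end{pmatrix},\qquad\hat q=\begin{pmatrix}\pi/\nu\\b\\-b\end{pmatrix},\qquad\mu=\nu,\qquad L=5 .$$

The last bound is valid because the skew-symmetric part of $\hat M$ has norm $\sqrt2\|G\|\le4$.

*The solutions.* We claim that

$$x^*=(\alpha_1u_1,\dots,\alpha_Nu_N)$$

solves (i). It is nonnegative, and the definition of $\alpha_t$ gives

$$(Gx^*-b)_t=-\frac{\theta^t}{\rho_t}\,c_t\qquad(1\le t\le N+1). \tag{7}$$

Therefore, for $1\le t\le N$,

$$(Mx^*+q)_t=-\frac{\theta^t}{\rho_t}A_t^Tc_t+\frac{\theta^{t+1}}{\rho_{t+1}}B_{t+1}^Tc_{t+1}+\nu^2\alpha_tu_t+\pi_ts_t .$$

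On the support of $u_t$ we have $u_t=s_t$. By (2) and (3), the right-hand side there equals

$$(-\theta^t+\theta^{t+1}+\nu^2\alpha_t+\pi_t)s_t=0 .$$

Elsewhere it is at least $(\pi_t-2\eta\theta^t-2\eta\theta^{t+1})s_t$, which is nonnegative by (6). This proves the claim.

Now put $y=(Gx^*-b)/\nu$ and $\hat x^*=(x^*,[y]_+,[-y]_+)$. Direct substitution gives

$$\hat M\hat x^*+\hat q=\big((Mx^*+q)/\nu,\ \nu[-y]_+,\ \nu[y]_+\big).$$

Hence $\hat x^*$ solves (ii).

Since $1-\theta^2\ge2\theta/\kappa$, we have $\sum_{t\ge1}\theta^{2t}\le\kappa/2$. From (6), (7) and $\|c_t\|^2=\rho_t$ we get

$$\|x^*\|^2\le4\kappa^2\sum_{t\ge1}\theta^{2t}\le2\kappa^3,\qquad\|y\|^2=4\kappa^2\sum_{t=1}^{N+1}\frac{\theta^{2t}}{\rho_t}\le4\kappa^3 . \tag{8}$$

So both solutions have norm at most $\sqrt{6\kappa^3}$.

*Property (P.3).* For $t\ge N_0$, the block $x_t$ has two entries, indexed by the label bit, and $u_t$ is the unit vector corresponding to the value of the circuit. In the $\kappa$ blocks with $N_0\le t<N_0+\kappa$, let $a$ be $+1$ at the label $1$ and $-1$ at the label $0$. Let all other entries of $a$ be zero. Then $\|a\|=\sqrt{2\kappa}$.

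In either instance, the inner product of $a$ with the exact solution has the required sign. Its absolute value is

$$\sum_{t=N_0}^{N_0+\kappa-1}\alpha_t\ \ge\ \sum_{t=N_0}^{N_0+\kappa-1}\ \sum_{j=t+1}^{t+\kappa}\theta^j\ =\ \kappa^2\theta^{N_0+1}(1-\theta^\kappa)^2\ \ge\ 0.39\,\kappa^2\theta^{N_0+1},$$

where we used $\theta^\kappa\le\exp(-1)$. Passing to an $\varepsilon$-solution changes the inner product by at most

$$\varepsilon\sqrt{2\kappa}\sqrt{6\kappa^3}\le\frac{\sqrt{12}}9\kappa^2\theta^{N_0+1}<0.39\,\kappa^2\theta^{N_0+1}.$$

So the sign is unchanged.

*Properties (P.1) and (P.2).* Every block of rows or columns of $G$ has dimension $2^{O(dm^2)}$, and $N\le2^{O(dm^2)}$. This gives (P.1).

By Theorem 3.1 and the formulas in Lemma 2.2, the numbers $\rho_t$ and the entries of $A_t,B_t$ are dyadic rationals computable in space polynomial in $d+m$. For example, $p(Z)$ is found by running through all $\Gamma$. The same then holds for the entries of $G^TG$. The numbers $\alpha_t,\pi_t$ and the entries of $q,\hat q$ require, in addition, a fixed number of levels of iterated sums and products of polynomially many rationals of length polynomial in $S\kappa$. These operations take polylogarithmic space [15, 26]. None of the vectors $u_1,\dots,u_N$ is used in computing the data. □

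**Corollary 4.1** *In Theorem 4.1 one can choose $\kappa=O(D\log^4S)$ so that every $1/10$-solution determines the value of the circuit. Then $\log n=O(\log^3S)$, and the condition numbers are $O(D^2\log^8S)$ in (i) and $O(D\log^4S)$ in (ii).*

**Proof.** Take $\kappa=cD\lceil\log S\rceil^4$ with an integer constant $c$. Since $D\le S$, we have $\log\kappa=O(\log S+\log c)$. Hence $\kappa\ge10(N_0+1)$ if $c$ is large enough. Bernoulli's inequality gives $\theta^{N_0+1}\ge9/10$, and (P.3) applies. □

Smaller values of $\kappa$ trade conditioning for accuracy. The largest $\varepsilon$ allowed in (P.3) satisfies $\kappa\log(1/\varepsilon)=O(\kappa+N_0)$. So for every $\kappa$ up to the value in Corollary 4.1, the quantities $\sqrt K\log(1/\varepsilon)$ in (i) and $K\log(1/\varepsilon)$ in (ii) are $O(D\log^4S)$.

# 5. Parallel algorithms and Newton-type methods

We first fix the model of computation.

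**Definition 5.1** *A parallel solver is a family of Boolean circuits, one for each pair of integers $(\ell,K)$ with $\ell\ge2$ and $1\le K\le\ell$, constructible in space $\operatorname{polylog}\ell$. The circuit for $(\ell,K)$ returns a $1/10$-solution of every instance of length at most $\ell$ and condition number at most $K$. A symmetric solver need only do so for symmetric instances.*

*A parallel evaluator is a family of circuits, one for each pair $(S,D)$ with $S\ge2$ and $1\le D\le S$, constructible in space $\operatorname{polylog}S$. Given the description of a circuit with at most $S$ gates and depth at most $D$, the member for $(S,D)$ returns its value.*

The depth of such a circuit is its parallel time. Its size, or work, is at most quasi-polynomial. We use three standard facts.

**(F.1)** A function computable in polylogarithmic space is computable by circuits of polylogarithmic depth that are constructible in polylogarithmic space. Conversely, a circuit of depth $\Delta$ that is constructible in space $\operatorname{polylog}\ell$ can be evaluated in space $\Delta\operatorname{polylog}\ell$ [26].

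**(F.2)** Rational arithmetic, iterated sums and products, and inversion of rational matrices have such circuits of polylogarithmic depth [14, 15].

**(F.3)** Every problem in $\mathsf P$ reduces in logarithmic space to the evaluation of a circuit of polynomial size [27].

The following upper bound is classical in substance. We derive it from the modulus iteration of van Bokhoven [28], for which rounding errors are easy to control.

**Proposition 5.1** *There is a parallel solver of depth $K\operatorname{polylog}\ell$, and there is a symmetric solver of depth $\sqrt K\operatorname{polylog}\ell$.*

**Proof.** Let $\lambda>0$. The vectors $x=|z|+z$ and $\lambda(|z|-z)$ are nonnegative and complementary. The second equals $Mx+q$ exactly when

$$z=(\lambda I+M)^{-1}\big((\lambda I-M)|z|-q\big). \tag{9}$$

The right-hand side has Lipschitz constant at most $\zeta=\|(\lambda I-M)(\lambda I+M)^{-1}\|$. For $\lambda=L$, the identity

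$$\|(\lambda I-M)v\|^2=\|(\lambda I+M)v\|^2-4\lambda\langle v,Mv\rangle$$

gives $\zeta^2\le1-1/K$. If $M$ is symmetric, take $\lambda$ within a factor $2$ of $\sqrt{\mu L}$. Considering eigenvalues then gives $\zeta\le1-1/(2\sqrt K)$.

The fixed point is $z^*=(x^*-F(x^*)/\lambda)/2$. Start from $z^0=-[q]_+/(2\lambda)$. Since $F(x^*)\ge0$, we have

$$\|F(x^*)-[q]_+\|\le\|F(x^*)-q\|\le L\|x^*\|,$$

and hence $\|z^0-z^*\|\le2K\|x^*\|$. So $O(K\log(2K))$, respectively $O(\sqrt K\log(2K))$, iterations of (9) give a $1/20$-solution in exact arithmetic.

If $q\ge0$, we return $0$. Otherwise $\|x^*\|\ge\|[-q]_+\|/L\ge2^{-O(\ell)}$. Since (9) is a contraction, rounding to polynomially many bits then adds an error of at most $\|x^*\|/20$. By (F.2), each iteration has polylogarithmic depth. □

We can now prove the main algorithmic result.

**Theorem 5.1** *The following statements are equivalent.*

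**(a)** *For some $\delta\in(0,1)$, there is a parallel solver of depth $K^{1-\delta}\operatorname{polylog}\ell$.*

**(b)** *For some $\delta\in(0,1/2)$, there is a symmetric solver of depth $K^{1/2-\delta}\operatorname{polylog}\ell$.*

**(c)** *For some $\delta\in(0,1)$, there is a parallel evaluator of depth $D^{1-\delta}\operatorname{polylog}S$.*

**(d)** *For every $\gamma>0$, there are a parallel evaluator of depth $D^\gamma\operatorname{polylog}S$ and a parallel solver of depth $K^\gamma\operatorname{polylog}\ell$.*

*If they hold, then $\mathsf P\subseteq\mathsf{DSPACE}(\ell^\gamma)$ for every $\gamma>0$.*

**Proof.** Assume (a). Given a circuit, form instance (ii) of Corollary 4.1, apply the solver, and output the sign of $\langle a,x\rangle$. The length and condition number of the instance are bounded by a number $\ell=\exp(\operatorname{polylog}S)$. By (F.1) and (F.2), the first and last operations have depth $\operatorname{polylog}S$. The solver has depth

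$$K^{1-\delta}\operatorname{polylog}\ell\le D^{1-\delta}\operatorname{polylog}S .$$

This proves (c). In the same way, (b) and instance (i) give (c) with exponent $1-2\delta$.

Assume (c), and suppose that there is an evaluator with exponent $\beta$. Its member for $(S,D)$ has size at most $S'=\exp(\operatorname{polylog}S)$ and depth at most $D'=D^\beta\operatorname{polylog}S$, and we may take $S'\ge D'$. The description of this member, with its inputs filled in, is computable in space $\operatorname{polylog}S$. Apply the evaluator of (c) for $(S',D')$ to that description. By (F.1), the result is an evaluator with exponent $\beta(1-\delta)$. A constant number of repetitions gives an exponent below any prescribed $\gamma>0$. Applying this evaluator, in parallel, to each output bit of the solver in Proposition 5.1 gives a solver of depth $K^\gamma\operatorname{polylog}\ell$. Thus (d) holds.

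Clearly (d) implies (a) and (b).

Finally, assume (d) and take a problem in $\mathsf P$. By (F.3), inputs of length $\ell$ reduce to circuits with $D\le S\le\ell^c$ for a constant $c$. An evaluator with exponent $\gamma/(2c)$ and (F.1) decide the problem in space $\ell^{\gamma/2}\operatorname{polylog}\ell=O(\ell^\gamma)$. □

To apply this to iterative methods, call a deterministic method *shallow* if it stores polynomially many bits, and if its initialization and each iteration are performed by circuits of depth $\operatorname{polylog}\ell$ constructible in space $\operatorname{polylog}\ell$. By (F.2), an iteration may form and solve Newton or Levenberg–Marquardt equations, test polynomially many step sizes, and round the result. No restriction is placed on how the method uses the entries of $M$.

**Corollary 5.1** *Assume that $\mathsf P\not\subseteq\mathsf{DSPACE}(\ell^\gamma)$ for some $\gamma>0$, and let $0<\delta<1/2$. No shallow method has either of the following guarantees for all instances:*

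**(i)** *it returns a $1/10$-solution after at most $K^{1-\delta}\operatorname{polylog}\ell$ iterations;*

**(ii)** *given $\varepsilon\in(0,1)$, it returns a point with $g(x)\le\varepsilon$ after at most $K^{1-\delta}\operatorname{polylog}(\ell/\varepsilon)$ iterations.*

*The same holds for symmetric instances with the exponent $1/2-\delta$.*

**Proof.** Unrolling a method with guarantee (i) gives statement (a), respectively (b), of Theorem 5.1.

For (ii), consider the two instances of Corollary 4.1. Their solutions have norm at least $\alpha_1\ge1/4$ and, by (8), at most $\sqrt{6\kappa^3}$. Their constant vectors have entries of size $O(\kappa)$, their matrices have norm at most $9$, and $\mu\ge1/(4\kappa^2)$. Proposition 1.1 therefore gives an absolute constant $c>0$ such that every point with $g(x)\le c\kappa^{-4}$ is a $1/10$-solution. With this value of $\varepsilon$, the first paragraph of the proof of Theorem 5.1 again yields statement (c).

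In each case the last assertion of Theorem 5.1 contradicts the assumption. □

# 6. Final remarks

The Lipschitz constant can be left out of the error bound in Proposition 1.1. Under the hypothesis of Corollary 5.1, its exponent cannot even be lowered in an iteration bound that is polylogarithmic in the input length. The sign constraints are responsible, since the equation $Mx+q=0$ with the same data is solved in polylogarithmic depth.

The result also applies to rates stated without strong convexity. For a symmetric instance, a feasible point whose objective value is within $\varepsilon L\|x^*\|^2$ of the minimum is a $1/10$-solution when $\varepsilon=1/(200K)$. Hence the exponent in the $O(\varepsilon^{-1/2})$ bound of the accelerated gradient method [5] is optimal in the same conditional sense, already for explicitly given convex quadratic programs over the orthant.

Our instances have dimension quasi-polynomial in $K$. We therefore obtain no lower bound for methods whose iteration count contains a fixed power of $n$, such as interior-point methods. We also make no claim about special classes of matrices. Whether Corollary 4.1 holds with $n$ polynomial in $S$ is left open.
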